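\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\KL}{\mathrm{KL}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bfseries A Short Proof of the Master Principle\\[3pt]
for the Type-II Error of Test Supermartingales}
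\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A test that rejects when a bettor's wealth passes $\frac1\alpha$ has level
$\alpha$ by construction, but its power depends on how much one bet can lose.
Forr\'e's \emph{master principle} turns a bound on those losses into bounds on
the type-II error, and an accompanying duality identifies the exponent with an
information projection. We give a short, self-contained proof of both.

The four probabilistic assertions of the principle all come from one inequality
for disjoint events, proved by a telescoping sum. The duality, with its
description of when the projection is attained, comes from one supporting line
of a convex function on $\R$. The tools are classical. The saving is modest for
the principle, whose original proof was already short, and large for the
duality, whose original proof has nine steps.
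\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

To test a null $\Prob_0$ against an alternative $\Prob_1$ by betting, one starts
with unit capital and multiplies it in round $n$ by a nonnegative factor $E_n$
whose conditional mean under $\Prob_0$ is at most one. The test rejects at the
first time $\tau_\alpha$ at which the wealth $W_t=E_1\cdots E_t$ exceeds
$\frac1\alpha$. Ville \cite{Vil39} showed that the type-I error is then at most
$\alpha$. Our subject is the general bound on the type-II error given by
Forr\'e \cite{For26}.

\subsection*{The result to be proved}

Suppose that under $\Prob_1$ the log-wealth has accumulated a drift of at least
$C_t$ by time $t$, and that the conditional cumulant generating functions of its
shortfalls add up to at most $\Psi^{(t)}$. The master principle
\cite[Thm.~3.2]{For26} states that
\[
   \Prob_1(\tau_\alpha>t)\ \le\ \Prob_1\big(W_t\le\tfrac1\alpha\big)\ \le\
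   \exp\Big(-\big(\Psi^{(t)}\big)^{\star}
      \big((C_t-\log\tfrac1\alpha)_+\big)\Big) ,
\]
where $\star$ is the Legendre transform over nonnegative tilts. It also bounds
the negative moments of $W_t$, locates the best tilt, gives a floor for
$\log W_t$ valid at all times, and bounds the rejection time. The principle is
called lossless because of the duality \cite[Prop.~3.8]{For26}
\[
   \sup_{s\ge0}\big\{-sc-\log\E_{\Prob_1}[E^{-s}]\big\}
   \ =\ \inf\big\{\KL(Q\|\Prob_1)\ \big|\ \E_Q[\log E]\le c\big\} ,
\]
which needs no exponential moment. We prove all parts of both statements. The
part on the best tilt tacitly uses continuity of $\Psi^{(t)}$ at the origin, and
we state it so that it is correct with or without that assumption
(Remark~\ref{rem:origin}).

\subsection*{One sum, read three times}

Fix a tilt $s$ and let $U_t=W_t^{-s}\exp(sC_t-\Psi^{(t)}(s))$. For pairwise
disjoint events $A_t$, each known at time $t$, we show that
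\[
   \sum_{t\ge1}\E_{\Prob_1}[U_t;A_t]\ \le\ 1 .
\]
The single event $\Omega$ gives the moment bound. The single event
$\{W_t\le\frac1\alpha\}$ gives the type-II error and the rejection time. The
events on which the floor first fails give the time-uniform form.

\subsection*{One supporting line}

The proof of the duality in \cite{For26} looks for a tilted law under which
$\log E$ has mean exactly $c$. There may be none, and most of the work goes into
classifying the failures and building substitutes. We take the tilt from the
other side of the identity. The infimum is a convex function of $c$, and minus
the slope of a supporting line is an optimal tilt. Checking this takes one
inequality, in which the tilted mean cancels. No equation has to be solved.

\subsection*{Relation to earlier work, and scope}

The usual route to bounds like the master principle is an exponential
supermartingale followed by Ville's inequality. It is the route of Freedman
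\cite{Fre75}, of Howard, Ramdas, McAuliffe and Sekhon \cite{How20}, and of
\cite{For26}, and we use the same exponential process. Our inequality for
disjoint events is a form of optional stopping, proved from scratch by the
classical first-passage argument. A recent telescoping treatment of Ville's
inequality, which also keeps the remainder terms, is \cite[Thm.~2.1]{dlP26}.

The duality identity is much older than \cite{For26}; versions are in
\cite{Bah71,Csi84}. Yu \cite[Thms.~2 and~3]{Yu22} gives it without moment
assumptions, by a proof that he describes as long and technical. The argument
closest to ours is Cerf and Petit's proof of Cram\'er's theorem \cite{CP11}.
The pattern of a truncation, a supporting line and a separate endpoint is
theirs. They apply it to the decay rate of tail probabilities of sample means;
applied to the value of the information projection, it needs no product
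measures. Reading a Lagrange multiplier off a convex value function is standard
\cite{Roc70}, and Csisz\'ar and Mat\'u\v{s} \cite{CM12} develop this duality for
general entropy functionals. The truncated tilt is the usual test measure in the
proof of the Donsker--Varadhan formula, and \eqref{eq:pyth} below is the familiar
Pythagorean identity \cite{Csi75,CM03}.

Our contribution is the shorter proof assembled from these ideas.
Section~\ref{sec:setup} fixes the notation, Section~\ref{sec:master} contains the
statements, and Section~\ref{sec:discussion} compares the proofs. The arguments
are in Appendix~\ref{app:proofs}. Beyond basic integration theory and calculus,
they use only the two convexity facts of Appendix~\ref{app:quoted}.

\section{Setup and notation}
\label{sec:setup}

We follow the notation of \cite{For26}. Write $\N=\{1,2,\dots\}$,
$\N_0=\N\cup\{0\}$ and $\E[Y;A]=\E[Y\mathbf 1_A]$. Our conventions are
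$\log0=-\infty$, $e^{-\infty}=0$, $0\cdot\infty=0$ and $\inf\emptyset=+\infty$.

\subsection{The test}

\begin{definition}[Bets, wealth and errors]\label{def:setting}
Let $(\Omega,\Fc,(\Fc_t)_{t\in\N_0})$ be a filtered space with $\Fc_0$ trivial,
and let $\Prob_0,\Prob_1$ be probability measures on it with $\Prob_1\ll\Prob_0$
on each $\Fc_t$. A \emph{betting sequence} is an adapted $[0,\infty]$-valued
sequence $(E_n)_{n\in\N}$ with $\E_{\Prob_0}[E_n\mid\Fc_{n-1}]\le1$
$\Prob_0$-a.s. Put $L_n:=\log E_n$ and $W_t:=\prod_{n\le t}E_n$, so $W_0=1$. For
a level $\alpha\in(0,1)$ put $\ell:=\log\frac1\alpha$ and
\[
   \tau_\alpha:=\inf\{t\in\N\mid W_t>\tfrac1\alpha\},\qquad
   \gamma_t(\alpha):=\Prob_1(W_t\le\tfrac1\alpha),\qquad
   \bar\gamma_t(\alpha):=\Prob_1(\tau_\alpha>t) .
\]
\end{definition}

\subsection{The hypothesis}

\begin{definition}[Drift, majorant and aggregate]\label{def:main}
Fix $s_{\max}\in(0,\infty]$. For $n\in\N$ and $s\in[0,s_{\max})$, let $c_n\in\R$
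and $\psi_n(s)\in[0,\infty]$ be $\Fc_{n-1}$-measurable random variables with
$\psi_n(0)=0$ and, $\Prob_1$-a.s.,
\begin{equation}\label{eq:majorant}
   \E_{\Prob_1}[L_n\mid\Fc_{n-1}]\ \ge\ c_n ,\qquad
   \E_{\Prob_1}\big[e^{-s(L_n-c_n)}\mid\Fc_{n-1}\big]\ \le\ e^{\psi_n(s)} .
\end{equation}
An \emph{aggregate} consists of numbers $C_t\in\R$ and nonrandom functions
$\Psi^{(t)}:[0,s_{\max})\to[0,\infty]$, with $C_0=0$ and $\Psi^{(0)}\equiv0$,
such that for each $t$ and $s$, $\Prob_1$-a.s.,
\begin{equation}\label{eq:aggregate}
   \sum_{n\le t}\big(sc_n-\psi_n(s)\big)\ \ge\ sC_t-\Psi^{(t)}(s) .
\end{equation}
Its \emph{deviation} and \emph{rate function} are
\[
   \Delta_t:=(C_t-\ell)_+ ,\qquad
   \big(\Psi^{(t)}\big)^{\star}(x):=\sup_{0\le s<s_{\max}}
      \big\{sx-\Psi^{(t)}(s)\big\} .
\]
\end{definition}

\begin{remark}[Generality and finiteness]\label{rem:finite}
The definition in \cite{For26} asks for $\sum_{n\le t}c_n\ge C_t$ and
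$\sum_{n\le t}\psi_n\le\Psi^{(t)}$ separately. These imply \eqref{eq:aggregate},
which is the weaker condition of \cite[Rem.~2.9]{For26}.

Each $L_n$ is real $\Prob_1$-a.s. Indeed, $E_n<\infty$ almost surely under
$\Prob_0$, hence under $\Prob_1$. The drift condition makes
$\E_{\Prob_1}[L_n^-\mid\Fc_{n-1}]$ almost surely finite, so $E_n>0$
$\Prob_1$-a.s. We ignore the exceptional null set from now on.
\end{remark}

\section{The master principle}
\label{sec:master}

Each of the two results rests on one lemma: Theorem~\ref{thm:master} on
Lemma~\ref{lem:sum}, and Proposition~\ref{prp:duality} on Lemma~\ref{lem:line}.

\subsection{One sum}

\begin{lemma}[Disjoint events]\label{lem:sum}
Under Definition~\ref{def:main}, fix $s\in[0,s_{\max})$ and put
\[
   U_t\ :=\ W_t^{-s}\exp\big(sC_t-\Psi^{(t)}(s)\big) .
\]
If the events $A_t\in\Fc_t$, $t\in\N$, are pairwise disjoint, then
$\sum_{t\in\N}\E_{\Prob_1}[U_t;A_t]\le1$.
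\end{lemma}

\subsection{The bounds}

\begin{theorem}[Master principle; {\cite[Thm.~3.2]{For26}}]\label{thm:master}
Under Definitions~\ref{def:setting} and~\ref{def:main}, the following hold for
all $t\in\N$ and $\alpha,\delta\in(0,1)$.
\begin{enumerate}[label=(\alph*),leftmargin=2.4em]
\item \emph{(Negative moments.)} If $0\le s<s_{\max}$, then
      $\E_{\Prob_1}[W_t^{-s}]\le\exp(-sC_t+\Psi^{(t)}(s))$.
\item \emph{(Type-II errors.)}
      \[
         \bar\gamma_t(\alpha)\ \le\ \gamma_t(\alpha)\ \le\
         \exp\Big(-\big(\Psi^{(t)}\big)^{\star}(\Delta_t)\Big) .
      \]
\item \emph{(The best tilt.)} Let $\Psi^{(t)}$ vanish at $0$ and be finite,
      differentiable and strictly convex on $(0,s_{\max})$. Put
      $h(s):=s\Delta_t-\Psi^{(t)}(s)$ and
      $d:=\lim_{s\downarrow0}(\Psi^{(t)})'(s)$.

      If $\Delta_t\le d$, then $(\Psi^{(t)})^{\star}(\Delta_t)=h(0)=0$.

      If $\Delta_t>d$, the supremum of $h$ on $(0,s_{\max})$ is attained at the
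      unique root of $(\Psi^{(t)})'(s)=\Delta_t$ when there is a root, and is
      approached as $s\uparrow s_{\max}$ when there is none. If $\Psi^{(t)}$ is
      continuous at $0$, this supremum is positive and equals
      $(\Psi^{(t)})^{\star}(\Delta_t)$. In general
      $(\Psi^{(t)})^{\star}(\Delta_t)$ is its positive part.
\item \emph{(A floor at all times.)} If $0<s<s_{\max}$, then
      \[
         \Prob_1\Big(\log W_n>C_n-\frac{\Psi^{(n)}(s)+\log\frac1\delta}{s}
            \ \text{ for all }n\in\N_0\Big)\ \ge\ 1-\delta .
      \]
\item \emph{(Rejection time.)} If $0<s<s_{\max}$, then
      $\Prob_1(\tau_\alpha\le T_{s,\delta})\ge1-\delta$, where
      \[
         T_{s,\delta}:=\inf\big\{n\in\N\ \big|\
            sC_n-\Psi^{(n)}(s)\ge s\ell+\log\tfrac1\delta\big\} .
      \]
\end{enumerate}
\end{theorem}

\begin{remark}[Continuity at the origin]\label{rem:origin}
Part (c) is printed in \cite{For26} with neither the continuity assumption nor
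the positive part. One of the two is needed. Suppose $E_1=e^{\ell+1}$
$\Prob_1$-a.s., and take $c_1=C_1=\ell+1$, $\psi_1\equiv0$ and
$s_{\max}=\infty$. Then $\Psi^{(1)}(s)=(1+s^2)\mathbf 1_{\{s>0\}}$ is
admissible and $\Delta_1=1$. The root is $s=\frac12$, but
$h(\frac12)=-\frac34<h(0)$. Continuity is automatic if $\Psi^{(t)}$ is also
convex on $[0,s_{\max})$, and part (c) then gives the printed conclusion.
\end{remark}

\subsection{Duality: the tilt is a slope}

Let $X$ be a real random variable under $\Prob_1$; in the application
$X=\log E$. Put $x_0:=\operatorname{ess\,inf}X\in[-\infty,\infty)$. For
$c\in\R$, let $\Ac_c$ be the set of probability measures $Q\ll\Prob_1$ for which
$\E_Q[X]$ exists in $[-\infty,c]$. For $s\ge0$ put
$\Lambda(s):=\log\E_{\Prob_1}[e^{-sX}]\in(-\infty,\infty]$, and define
\[
   g_c(s):=-sc-\Lambda(s),\qquad
   \Jc(c):=\sup_{s\ge0}g_c(s),\qquad
   \Dc(c):=\inf_{Q\in\Ac_c}\KL(Q\|\Prob_1) .
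\]
When $\Lambda(s)<\infty$, the \emph{tilted law} $Q_s$ has density
$e^{-sX-\Lambda(s)}$ with respect to $\Prob_1$.

\begin{lemma}[An optimal tilt]\label{lem:line}
Let $c\in\R$.
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item If $s\ge0$, $\Lambda(s)<\infty$ and $Q\in\Ac_c$, then
      \begin{equation}\label{eq:pyth}
         \KL(Q\|\Prob_1)\ =\ g_c(s)+\KL(Q\|Q_s)+s\big(c-\E_Q[X]\big) .
      \end{equation}
      In particular $\Jc(c)\le\Dc(c)$.
\item If $c>x_0$, there is an $s\ge0$ with $\Lambda(s)<\infty$ and
      $g_c(s)=\Jc(c)=\Dc(c)<\infty$.
\end{enumerate}
\end{lemma}

\begin{proposition}[Duality; {\cite[Prop.~3.8]{For26}}]\label{prp:duality}
Let $X=\log E$, where $0<E<\infty$ $\Prob_1$-a.s., and suppose that
$\mu:=\E_{\Prob_1}[X]$ exists in $(-\infty,\infty]$. Then
\[
   \Jc(c)=\Dc(c)\qquad\text{for all }c\in\R ,
\]
and the minimisation over $\Ac_c$ behaves as follows.
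\begin{enumerate}[label=(\alph*),leftmargin=2.4em]
\item For $c\ge\mu$, the value is $0$ and $\Prob_1$ is a minimiser.
\item For $c<x_0$, the set $\Ac_c$ is empty and the value is $+\infty$.
\item For $c=x_0$, the value is $-\log\Prob_1(X=c)$. A minimiser exists exactly
      when $\Prob_1(X=c)>0$, and then $\Prob_1(\,\cdot\mid X=c)$ is the only one.
\item Let $x_0<c<\mu$ and $\Lambda(s)=\infty$ for all $s>0$. Then the value is
      $0$ and there is no minimiser.
\item Let $x_0<c<\mu$ and $\Lambda(s_0)<\infty$ for some $s_0>0$. Then the value
      lies in $(0,\infty)$. A minimiser exists exactly when some $s^\ast\ge0$
      has $\Lambda(s^\ast)<\infty$ and $\E_{Q_{s^\ast}}[X]=c$. In that case
      $Q_{s^\ast}$ is the only one, and
      $\Dc(c)=\KL(Q_{s^\ast}\|\Prob_1)=-s^\ast c-\Lambda(s^\ast)$.
\end{enumerate}
\end{proposition}

\section{Discussion}
\label{sec:discussion}

\begin{remark}[What has been removed]\label{rem:removed}
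The table sets the proofs in \cite[\S A.1, A.2, A.4]{For26} beside ours.
\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{3.2cm}
   >{\raggedright\arraybackslash}p{7.0cm}
   >{\raggedright\arraybackslash}p{4.3cm}@{}}
\toprule
Assertion & In \cite{For26} & Here\\
\midrule
Theorem~\ref{thm:master} (a), (b), (d), (e)
 & a one-step lemma, an induction on means, Markov's inequality, and Ville's
   inequality, which is quoted
 & the recursion \eqref{eq:telescope} and three choices of events\\
$\Jc\le\Dc$, attainment, uniqueness
 & the Donsker--Varadhan formula with its equality case, which is quoted, and
   strict convexity
 & the identity \eqref{eq:pyth}\\
$\Jc\ge\Dc$ for $c>x_0$
 & differentiation of $\Lambda$, the intermediate value theorem, an analysis at
   the edge of the domain of $\Lambda$, a tail estimate, and two mixture
   constructions
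 & the inequality \eqref{eq:key}\\
\bottomrule
\end{tabular}
\end{center}
In the first row, part (e) turns out to be a fixed-horizon statement, because
$T_{s,\delta}$ is not random; it does not have to pass through (d). The last row
holds most of the saving. The test measures in \eqref{eq:key} need not belong to
$\Ac_c$, since each is compared with $\Dc$ at its own mean. This is why the
argument is the same whether $\Lambda$ is finite everywhere, on a bounded
interval, or only at $0$.
\end{remark}

\begin{remark}[What cannot be removed]\label{rem:floor}
Part (d) contains Ville's inequality for strictly positive martingales. To see
this, let $(M_t)$ be such a martingale under $\Prob_1$, with $M_0=1$ and held
constant after a horizon $T$. Put $d\Prob_0:=M_T\,d\Prob_1$ and
$E_n:=M_{n-1}/M_n$, which is a betting sequence. By Jensen's inequality we may
take $c_n=C_t=0$, with $\psi_n$ and $\Psi^{(t)}$, $t\ge1$, equal to $0$ on
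$[0,1]$ and to $\infty$ beyond. At $s=1$, part (d) says that
$\Prob_1(\max_{t\le T}M_t\ge\frac1\delta)\le\delta$.

So every self-contained proof of Theorem~\ref{thm:master} proves that maximal
inequality. Ours does so through \eqref{eq:telescope}, and the other parts need
no further probabilistic estimate.
\end{remark}

\appendix

\section{Deferred proofs}
\label{app:proofs}

In this appendix, $\E$ without a subscript means $\E_{\Prob_1}$.

\subsection{The sum over disjoint events}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Put
\[
   N_t:=\prod_{n\le t}e^{-s(L_n-c_n)-\psi_n(s)} ,\qquad
   G_t:=\Omega\setminus(A_1\cup\dots\cup A_t) .
\]
By \eqref{eq:majorant}, the $n$-th factor has conditional mean at most $1$ given
$\Fc_{n-1}$; it is zero where $\psi_n(s)=\infty$. The event $G_{t-1}$ lies in
$\Fc_{t-1}$ and is the disjoint union of $A_t$ and $G_t$. Hence
\begin{equation}\label{eq:telescope}
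   \E[N_t;A_t]+\E[N_t;G_t]\ =\ \E[N_t;G_{t-1}]\ \le\ \E[N_{t-1};G_{t-1}] .
\end{equation}
All terms are nonnegative and $\E[N_0;G_0]=1$, so telescoping gives
$\sum_t\E[N_t;A_t]\le1$. Finally, $U_t\le N_t$ almost surely by
\eqref{eq:aggregate}.
\end{proof}

\subsection{The master principle}

\begin{proof}[Proof of Theorem~\ref{thm:master}]
When we apply Lemma~\ref{lem:sum}, events that are not named are empty.

\emph{(a)} Take $A_t=\Omega$.

\emph{(b)} Take $A_t=\{W_t\le\frac1\alpha\}$. This event contains
$\{\tau_\alpha>t\}$, and $W_t^{-s}\ge e^{-s\ell}$ on it. Thus, for every
$s\in[0,s_{\max})$,
\begin{equation}\label{eq:onetilt}
   \bar\gamma_t(\alpha)\ \le\ \gamma_t(\alpha)\ \le\
   \exp\big(-s(C_t-\ell)+\Psi^{(t)}(s)\big) .
\end{equation}
If $C_t\ge\ell$, take the infimum over $s$. Otherwise $\Delta_t=0$, and the
claimed bound is at least $1$ because $\Psi^{(t)}\ge0$.

\emph{(c)} On $(0,s_{\max})$ the derivative $h'$ is continuous and strictly
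decreasing, with limit $\Delta_t-d$ at $0$. If $\Delta_t\le d$, then $h$
decreases there from $h(0+)\le0=h(0)$. If $\Delta_t>d$, then $h$ increases up to
the unique zero of $h'$ and decreases afterwards, or increases throughout if
$h'$ has no zero. Including the point $s=0$ replaces the supremum by its positive
part. If $\Psi^{(t)}$ is continuous at $0$, then $h(0+)=0$, so the supremum is
already positive.

\emph{(d)} The inequality asserted at time $n$ is equivalent to
$U_n<\frac1\delta$, and it holds at $n=0$. For $n\in\N$, let $A_n$ be the event
that it first fails at time $n$. Then
$\sum_n\Prob_1(A_n)\le\delta\sum_n\E[U_n;A_n]\le\delta$.

\emph{(e)} If $T_{s,\delta}=\infty$ there is nothing to prove. Otherwise, the
right-hand side of \eqref{eq:onetilt} is at most $\delta$ at $t=T_{s,\delta}$.
\end{proof}

\subsection{The supporting line}

\begin{proof}[Proof of Lemma~\ref{lem:line}]
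\emph{(i)} The measures $Q_s$ and $\Prob_1$ are equivalent, so $Q$-a.s.
\[
   \log\frac{dQ}{d\Prob_1}\ =\ g_c(s)+\log\frac{dQ}{dQ_s}+s(c-X) .
\]
The last two terms have $Q$-integrable negative parts, because $u\log u$ is
bounded below and $\E_Q[X^+]<\infty$. We may therefore integrate term by term,
allowing the value $+\infty$, and this gives \eqref{eq:pyth}. The last two terms
of \eqref{eq:pyth} are nonnegative, and $g_c(s)=-\infty$ when
$\Lambda(s)=\infty$. Hence $\Jc(c)\le\Dc(c)$.

\emph{(ii)} The function $\Dc:\R\to[0,\infty]$ is nonincreasing. It is convex,
because the mean is affine in $Q$ and the relative entropy is convex in $Q$
(Theorem~\ref{thm:kl}). It is finite at every $x>x_0$, as
$\Prob_1(\,\cdot\mid X\le x)\in\Ac_x$ shows. By Theorem~\ref{thm:support} there
is an $s\ge0$ with
\[
   \Dc(x)\ \ge\ \Dc(c)+s(c-x)\qquad\text{for all }x\in\R .
\]
Put $z_k:=\E[e^{s(c-X)};|X|\le k]$, which lies in $(0,\infty)$ for all large
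$k$. Let $R_k$ be the probability measure with $\Prob_1$-density
$z_k^{-1}e^{s(c-X)}\mathbf 1_{\{|X|\le k\}}$, and let
$y_k:=\E_{R_k}[X]\in[-k,k]$. Since $R_k\in\Ac_{y_k}$,
\begin{equation}\label{eq:key}
   \Dc(c)+s(c-y_k)\ \le\ \Dc(y_k)\ \le\ \KL(R_k\|\Prob_1)
   \ =\ s(c-y_k)-\log z_k .
\end{equation}
Thus $z_k\le e^{-\Dc(c)}$. By monotone convergence
$z_k\uparrow e^{sc+\Lambda(s)}$, so $\Lambda(s)<\infty$ and $g_c(s)\ge\Dc(c)$.
Part (i) gives $g_c(s)\le\Jc(c)\le\Dc(c)$, so all three are equal.
\end{proof}

\subsection{Duality}

\begin{proof}[Proof of Proposition~\ref{prp:duality}]
\emph{The case $c\le x_0$.} Here $X\ge c$ almost surely. Put $p:=\Prob_1(X=c)$.
By dominated convergence $\E[e^{s(c-X)}]\downarrow p$ as $s\to\infty$, so
$\Jc(c)=-\log p$. The set $\Ac_c$ consists of the $Q\ll\Prob_1$ with
$Q(X=c)=1$. It is empty if $p=0$. If $p>0$, each of its members satisfies
\[
   \KL(Q\|\Prob_1)\ =\ -\log p+\KL\big(Q\,\|\,\Prob_1(\,\cdot\mid X=c)\big) .
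\]
With Theorem~\ref{thm:kl} this proves $\Jc(c)=\Dc(c)$ and parts (b) and (c).

\emph{The case $c>x_0$.} Lemma~\ref{lem:line}(ii) gives $\Jc(c)=\Dc(c)<\infty$,
so the identity now holds for all $c$. Part (a) follows, since
$\Prob_1\in\Ac_c$ when $c\ge\mu$.

For (d) and (e), let $c<\mu$ and fix the tilt $s$ of
Lemma~\ref{lem:line}(ii). Since $g_c(s)=\Dc(c)$, a minimiser $Q$ makes the last
two terms of \eqref{eq:pyth} vanish. So $Q=Q_s$, and there is at most one
minimiser. As $Q_0=\Prob_1\notin\Ac_c$, its existence forces $s>0$ and hence
$\E_{Q_s}[X]=c$.

In (d), $\Lambda(s)<\infty$ forces $s=0$. So $\Dc(c)=g_c(0)=0$ and there is no
minimiser.

In (e), we have just seen that the stated condition is necessary. If $s^\ast$
satisfies it, then $Q_{s^\ast}\in\Ac_c$, and \eqref{eq:pyth} at $s^\ast$ gives
$\KL(Q_{s^\ast}\|\Prob_1)=g_c(s^\ast)\le\Dc(c)$. So $Q_{s^\ast}$ is the
minimiser. It remains to show that the value is positive. The quotient
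$(1-e^{u(c-X)})/u$ is integrable at $u=s_0$ and increases to $X-c$ as
$u\downarrow0$. By monotone convergence, its mean $(1-e^{-g_c(u)})/u$ tends to
$\mu-c>0$. Hence $\Jc(c)\ge g_c(u)>0$ for small $u>0$.
\end{proof}

\section{Results quoted from the literature}
\label{app:quoted}

Two textbook facts enter the proof of the duality. The proof of
Theorem~\ref{thm:master} uses neither.

\begin{theorem}[Relative entropy; see e.g.\ \cite{Csi75}]\label{thm:kl}
Let $P$ be a probability measure. On the probability measures $Q\ll P$, the map
$Q\mapsto\KL(Q\|P)=\E_Q[\log\frac{dQ}{dP}]$ is convex, takes values in
$[0,\infty]$, and vanishes exactly at $Q=P$.
\end{theorem}

\noindent
These properties follow from the strict convexity of $u\log u$ and Jensen's
inequality.

\begin{theorem}[Supporting line; {\cite[Thm.~23.4]{Roc70}}]\label{thm:support}
If $f:\R\to(-\infty,\infty]$ is convex and finite in a neighbourhood of $c$,
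then there is an $a\in\R$ with $f(x)\ge f(c)+a(x-c)$ for all $x\in\R$.
\end{theorem}

\noindent
One may take for $a$ the right derivative of $f$ at $c$, so $a\le0$ when $f$ is
nonincreasing. We use this once, in Lemma~\ref{lem:line}(ii), with $f=\Dc$ and
$s=-a$.

\end{document}
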